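# THE ATTAINABLE BIAS AND COVARIANCE OF REGULAR EXTREME VALUE INDEX PLOTS

Claude

*Autonomous unpublished manuscript*

An estimator of the extreme value index is usually inspected as a function of the bandwidth, whereas efficiency bounds refer to one bandwidth at a time. We give a bound for the whole plot. It applies to plots that are regular near a generalized Pareto distribution, with any real index $\gamma$, and have a stationary, square integrable limit on the logarithmic scale. Their covariance function and their biases at finitely many prescribed second-order parameters must make an explicit Pick matrix positive semidefinite. For absolutely continuous spectra this condition is also sufficient. It follows that the exact cost of smoothing is the exponential of a Kullback–Leibler divergence, which multiplies the cost of bias removal. The biweight, triweight and quadweight estimators of Groeneboom, Lopuhaä and de Wolf attain the bound if $\gamma\le0$ and their parameter $\alpha$ exceeds $1/2$, or if $\gamma>0$ and $\alpha=1$. In these cases, a regular plot with no larger covariance kernel is asymptotically equivalent to theirs, up to a nonrandom centering.

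*Key words and phrases.* Extreme value index, kernel estimator, information bound, bias reduction, Nevanlinna–Pick interpolation.

**1. Introduction.** Suppose that the extreme value index $\gamma\in\mathbb R$ is to be estimated from the $k$ largest of $n$ independent observations. For $\gamma>0$ the classical choice is the estimator of Hill (1975). The likelihood estimator of Smith (1987) has asymptotic variance $(1+\gamma)^2$ for $\gamma>-1/2$, and Falk (1995b) obtained the variance $\gamma^2$ for $\gamma<-1/2$. Both values are reached by the generalized Pickands estimators of Segers (2005). We write them as $\sigma^2$, where

$$\sigma=\sigma(\gamma)=\tfrac12+|\gamma+\tfrac12|. \tag{1.1}$$

Lower bounds based on limit experiments were developed by Falk (1995a), Wei (1995) and Drees (2001). Within a class of tail functionals, Drees (1998) found that removing a bias with second-order parameter $-\tau$ multiplies the least variance by $(1+1/\tau)^2$.

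These results concern a single $k$. In practice one plots the estimate against $k$; see Drees, de Haan and Resnick (2000) and the review by Belzile and Davison (2026). The Hill plot is rough, and smoother versions were given by Csörgő, Deheuvels and Mason (1985) and Resnick and Stărică (1997). Groeneboom, Lopuhaä and de Wolf (2003), henceforth GLW, constructed kernel-type estimators for every real $\gamma$ and presented the smoothness of the plot as their main advantage. Their variance can be well above $\sigma^2$. This raises the question whether a plot with the same correlation structure can have a smaller variance or a smaller bias.

We answer this by determining which covariance functions and biases can occur together for regular plots, as defined in Section 2. On the scale $\log k$, the standardized Hill plot is asymptotically an Ornstein–Uhlenbeck process, with spectral distribution

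$$P(d\omega)=\frac{d\omega}{2\pi(\omega^2+1/4)}. \tag{1.2}$$

Suppose that a regular plot has spectral distribution $\nu$ and no bias at the second-order parameters $-\tau_1,\dots,-\tau_m$, where $m\ge0$. A special case of our result is that its asymptotic variance satisfies

$$V\ \ge\ \sigma^2\,e^{\mathrm{KL}(P\|\nu)}\prod_{j=1}^m\Bigl(1+\frac1{\tau_j}\Bigr)^2 . \tag{1.3}$$

Equality is attainable for every symmetric, absolutely continuous $\nu$ for which the divergence is finite. The three estimators of GLW give equality, with $m=0$, when $\gamma\le0$ and $\alpha>1/2$, and also when $\gamma>0$ and $\alpha=1$. In these cases their entire loss of efficiency is forced by the correlation function of their plot, and so is their second-order bias.

The proofs combine the covariance identity behind the theorem of Hájek (1970) with theorems of Szegő and Pick. The reproducing kernel argument for Pick's condition is standard [Agler and McCarthy (2002)]. Prediction theory has been applied to the smooth approximation of a given stationary process by Ibragimov, Kabluchko and Lifshits (2016). We know of no published bound that takes the whole covariance function of the plot into account.

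Section 2 introduces the model and the analytic tools. The necessary condition and a uniqueness theorem are proved in Section 3, and sufficiency in Section 4. Section 5 derives (1.3) and a bound on the sensitivity to the bandwidth. The estimators of GLW are treated in Section 6.

**2. Defining regular plots.** Fix $k=k_n\to\infty$ with $k/n\to0$, and numbers $0=\tau_0<\tau_1<\dots<\tau_m$. Write $D=u\,d/du$. For $\eta=(\eta_0,\dots,\eta_m,\eta',\eta'')$, put

$$w_\eta(u)=u^{-1-\gamma-\eta_0}\exp\Bigl(\eta'-\sum_{j=1}^m\eta_j\frac{u^{\tau_j}}{\tau_j}\Bigr),\qquad x_\eta(u)=\eta''+\int_u^1w_\eta(v)\,dv .$$

Let $\mathbb P_{n,\theta}$ be the law of a sample of size $n$ with quantile function

$$Q(1-ku/n)=B_n+A_nx_\eta(u),\qquad \eta=\theta/\sqrt k,$$

where $A_n=(n/k)^\gamma$ and $B_n=x_0(k/n)$. For $\theta=0$ this is the standard generalized Pareto distribution. The coordinates $\eta'$ and $\eta''$ change scale and location. The von Mises function $((1-F)/F')'$, evaluated at $Q(1-ku/n)$, equals

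$$g_\eta(u)=-D\log\bigl(uw_\eta(u)\bigr)=\gamma+\sum_{j=0}^m\eta_ju^{\tau_j}. \tag{2.1}$$

Thus the extreme value index is $\gamma+\eta_0$, and the second-order terms are of the same size as the random error.

A *plot* is a family of estimators $T_n(t)$, $t>0$, where $t$ corresponds to the bandwidth $h=kt/n$. We call it *regular at $\gamma$* if the following conditions hold.

(R1) $T_n(t)$ is a function of the $\lfloor kt\rfloor+1$ largest observations.

(R2) There are numbers $b_0=1,b_1,\dots,b_m$, nonrandom functions $\beta_n$ and a process $Z$, none depending on $\theta$, with the following property. Whenever $\theta_n\to\theta$, the finite-dimensional distributions of

$$Z_n(s)=\frac{e^{s/2}}{\sigma}\Bigl\{\sqrt k\bigl(T_n(e^s)-\gamma-\beta_n(s)\bigr)-\sum_{j=0}^mb_j\theta_je^{\tau_js}\Bigr\}$$

under $\mathbb P_{n,\theta_n}$ converge to those of $Z$.

(R3) $\mathbb EZ(s)=0$ and $\mathbb EZ(s)Z(s')=\int e^{i\omega(s-s')}\mu(d\omega)$ for a finite measure $\mu$.

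Condition (R2) is regularity in Hájek's sense. It excludes, for example, the constant plot $T_n\equiv\gamma$. The stationarity in (R3) is automatic if the limit is unchanged when $k$ is replaced by a constant multiple. We assume neither linearity of $T_n$ nor normality of $Z$. The centering $\beta_n$ accommodates the bias caused by taking logarithms of the data.

We call $\mu$ the *spectrum* of the plot, so that its asymptotic variance is $V=\sigma^2\mu(\mathbb R)$. Put $z_j=1+\tau_j$ and

$$r_j=b_j\,z_j(\sigma+\tau_j)/\sigma .$$

For $\gamma>-1/2$ and $j\ge1$, this is the ratio of $b_j$ to the corresponding bias of the likelihood estimator [Drees, Ferreira and de Haan (2004)]. We therefore call the $r_j$ *relative biases*. Note that $r_0=1$.

The map $z\mapsto1-1/z$ takes the half-plane $\operatorname{Re}z>1/2$ onto the unit disc. On the boundary $z=1/2+i\omega$ it takes $P$ to the uniform distribution. Let $H^2$ be the resulting Hardy space on the half-plane, with squared norm $\int|C|^2dP$. Evaluation at a real point $z'$ has the reproducing kernel

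$$R(z,z')=\frac{zz'}{z+z'-1}.$$

Write $\mu=fP+\mu_{\rm s}$, with $\mu_{\rm s}$ singular. If $\log f\in L^1(P)$, let $\Phi\in H^2$ be the outer function with $|\Phi|^2=f$ on the boundary and $\Phi(1)>0$. Then

$$\Phi(1+\tau)=\exp\Bigl\{\frac1{2\pi}\int\frac{(\tau+1/2)\log f(\omega)}{(\tau+1/2)^2+\omega^2}\,d\omega\Bigr\}.$$

Our criterion is that

$$\Bigl[\frac{1-y_iy_j}{1+\tau_i+\tau_j}\Bigr]_{i,j=0}^m\ \text{ is positive semidefinite, where }\ y_j=\frac{r_j}{\Phi(z_j)}. \tag{2.2}$$

We use three classical results; see Garnett (1981).

(H1) (Szegő.) The infimum of $\int|C|^2d\mu$ over polynomials $C$ in $1/z$ with $C(1)=1$ equals $\exp\int\log f\,dP$. For symmetric $\mu$, real coefficients suffice.

(H2) (Pick.) For real $y_j$, the matrix in (2.2) is positive semidefinite if and only if some analytic $\Theta$ on the half-plane satisfies $|\Theta|\le1$ and $\Theta(z_j)=y_j$ for all $j$. Schur's algorithm then gives a solution that is a finite Blaschke product, real on the real axis.

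(H3) (Paley–Wiener.) The map $\chi\mapsto z\int_0^1u^{z-1}\chi(u)\,du$ is an isometry of $L^2(0,1)$ onto $H^2$.

**3. The lower bound.** If $\gamma>-1/2$, we use the whole family $\mathbb P_{n,\theta}$. If $\gamma\le-1/2$, in this section we eliminate $\eta''$ by fixing the endpoint $x_\eta(0+)=-1/\gamma$. Then $\eta''$ is a smooth function of the other coordinates, so (R2) applies to the subfamily. Coordinates other than $\eta_0,\dots,\eta_m$ are called nuisance coordinates. Let $\mathbb P^t_{n,\theta}$ be the law of the sample censored from below at $B_n+A_nx_0(t)$.

LEMMA 3.1. *There is a vector $\ell$ of functions, square integrable on bounded intervals, such that under $\mathbb P_{n,0}$,*

$$\log\frac{d\mathbb P^t_{n,\theta}}{d\mathbb P^t_{n,0}}=\theta^\top\Delta_n(t)-\tfrac12\theta^\top I(t)\theta+o_p(1),\qquad I(t)=\int_0^t\ell\ell^\top du .$$

*The finite-dimensional limit of $\Delta_n$ is $\Delta(t)=\int_0^t\ell\,dW$, with $W$ a Brownian motion. Let $\tilde\Delta_j(t)$ be the residual of $\Delta_j(t)$ after regression on the nuisance coordinates of $\Delta(t)$. Then $\operatorname{Var}\tilde\Delta_0(t)=t/\sigma^2$ and*

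$$\mathbb E\tilde\Delta_i(1)\tilde\Delta_j(1)=\frac1{(\sigma+\tau_i)(\sigma+\tau_j)(1+\tau_i+\tau_j)}. \tag{3.1}$$

PROOF. A standardized observation has density $(k/n)\lambda_\eta$, where $\lambda_\eta(x_\eta(u))=1/w_\eta(u)$. Implicit differentiation shows that its score at $x_\eta(u)$ is

$$\ell^{\eta}(u)=\frac{\partial}{\partial u}\Bigl(\frac{\nabla_\eta x_\eta(u)}{w_\eta(u)}\Bigr)=-\nabla_\eta\log w_\eta(u)+\frac{(1+g_\eta(u))\nabla_\eta x_\eta(u)}{uw_\eta(u)}.$$

Fix a small $\delta>0$. Uniformly for small $\eta$ and bounded $u$, this is $O(u^{(\gamma\wedge0)-\delta})$ in the full family and $O(u^{-\delta})$ when the endpoint is fixed. Hence the information of $\lambda_\eta$ on $(x_0(t),\infty)$ is finite and continuous in $\eta$.

Moreover, $\lambda_\eta(x)$ is continuously differentiable in $\eta$. At a moving endpoint this holds because $-1/2<\gamma\le0$ and $\nabla_\eta\lambda_\eta=O(u^{1+2\gamma-2\delta})\to0$. These properties imply that $\eta\mapsto\sqrt{\lambda_\eta}$ is differentiable in $L^2(x_0(t),\infty)$ [Bickel, Klaassen, Ritov and Wellner (1993), Proposition 2.1.1]. Le Cam's second lemma gives the expansion, with $\ell=\ell^0$ and

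$$\Delta_n(t)=k^{-1/2}\Bigl\{\sum_{i=1}^n\ell(nU_i/k)1\{nU_i/k<t\}-k\int_0^t\ell\,du\Bigr\},$$

where the $U_i=1-F(X_i)$ are uniform. Lindeberg's theorem gives the limit.

It remains to compute the residuals. The nuisance scores span a space $\mathcal N$ with basis $\{1,u^\gamma\}$ if $-1/2<\gamma\ne0$, $\{1,\log u\}$ if $\gamma=0$, and $\{1\}$ if $\gamma\le-1/2$. Modulo $\mathcal N$, the score for an exponent $\tau\ge0$ is

$$\frac d{du}\Bigl(u^{1+\gamma}\int_{u_0}^uv^{-1-\gamma}\frac{v^\tau-1}\tau\,dv\Bigr). \tag{3.2}$$

Here $u_0=1$ in the full family, $u_0=0$ when the endpoint is fixed, and the fraction means $\log v$ at $\tau=0$.

For $\gamma\neq0$ and $\tau\notin\{0,\gamma\}$, (3.2) equals $(1+\tau)u^\tau/(\tau(\tau-\gamma))$ modulo $\mathcal N$. By Cauchy's determinant formula, the residuals of $u^x$ and $u^y$ after projection in $L^2(0,1)$ on finitely many powers $u^a$ have inner product

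$$\frac1{1+x+y}\prod_a\frac{(x-a)(y-a)}{(1+x+a)(1+y+a)}.$$

Taking $a\in\{0,\gamma\}$ if $\gamma>-1/2$, and $a=0$ otherwise, gives (3.1). The excluded values follow by continuity of (3.2) and $\mathcal N$ in $(\gamma,\tau)$.

Finally, modulo $\mathcal N$, the score $\ell_0$ is $-\gamma^{-1}\log u$, or $\frac12\log^2u$ if $\gamma=0$. Dilations preserve $\mathcal N$ and change $\ell_0$ by an element of $\mathcal N$. Therefore $\operatorname{Var}\tilde\Delta_0(t)=t\operatorname{Var}\tilde\Delta_0(1)$. $\square$

Now consider a regular plot under $\mathbb P_{n,0}$. Pass to a subsequence along which $Z_n$ and $\Delta_n$ converge jointly on countable dense sets of arguments, and extend the limits by mean square continuity. Define

$$\xi(s)=\sigma e^{-s/2}\tilde\Delta_0(e^s),\qquad \Xi_j=z_j(\sigma+\tau_j)\tilde\Delta_j(1).$$

Then $\mathbb E\xi(s)^2=1$ and $\mathbb E\Xi_i\Xi_j=R(z_i,z_j)$.

Let $\mathcal A$ be the algebra of functions $C(z)=\int_{[0,\infty)}e^{-(z-1/2)v}\rho(dv)$, with $\rho$ a finite real measure. It contains the constants and $1/(z+x)$ for $x\ge0$. For $C\in\mathcal A$, put $Z_C(s)=\int Z(s-v)\rho(dv)$. This combination of ordinates uses no bandwidth beyond $e^s$, and $\mathbb EZ_C(s)^2=\int|C|^2d\mu$.

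LEMMA 3.2. *For $C\in\mathcal A$, we have $\mathbb EZ_C(0)\Xi_j=r_jC(z_j)$ and $\mathbb EZ_C(s)\xi(s)=C(1)$.*

PROOF. Let $t>e^s$. Under each $\mathbb P_{n,\theta}$, with probability tending to one, none of the observations used by $T_n(e^s)$ is censored at level $t$. Le Cam's third lemma and (R2) give

$$\mathbb E\exp\bigl\{ivZ(s)+\theta^\top\Delta(t)-\tfrac12\theta^\top I(t)\theta\bigr\}=e^{ivd^\top\theta}\,\mathbb Ee^{ivZ(s)},$$

where $d_j=\sigma^{-1}b_je^{(\tau_j+1/2)s}$ and the nuisance coordinates of $d$ vanish. Differentiation in $\theta$ and $v$ at zero yields $\mathbb EZ(s)\Delta(t)=d$. By continuity this also holds for $t=e^s$. Hence $\mathbb EZ(s)\tilde\Delta_j(t)=d_j$ whenever $e^s\le t$. Integration against $\rho$ finishes the proof. $\square$

LEMMA 3.3. *The spectrum of a regular plot satisfies $\int\log f\,dP\ge0$. Moreover, there are $C_l\in\mathcal A$ such that $C_l\Phi\to1$ in $H^2$ and $\int|C_l|^2d\mu_{\rm s}\to0$.*

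PROOF. If $C(1)=1$, Lemma 3.2 and the Cauchy–Schwarz inequality give $\int|C|^2d\mu\ge1$. The first assertion follows from (H1). For such $C$ we also have

$$\int|C\Phi-\Phi(1)|^2dP+\int|C|^2d\mu_{\rm s}=\int|C|^2d\mu-\Phi(1)^2 .$$

Take a minimizing sequence in (H1) and divide it by $\Phi(1)$. $\square$

THEOREM 3.1 (Necessity). *Let $\gamma\in\mathbb R$. For every plot that is regular at $\gamma$, we have $\log f\in L^1(P)$ and* (2.2) *holds.*

PROOF. Integrability follows from Lemma 3.3 and $f\in L^1(P)$. For real $a_0,\dots,a_m$ and $C\in\mathcal A$, Lemma 3.2 gives

$$\Bigl(\sum_ja_jr_jC(z_j)\Bigr)^2\le\sum_{i,j}a_ia_jR(z_i,z_j)\int|C|^2d\mu . \tag{3.3}$$

Apply this to $C=pC_l$, where $p=\sum_ia_iy_iR(\cdot,z_i)\in\mathcal A$. By Lemma 3.3, $C(z_j)\to p(z_j)/\Phi(z_j)$. Since $p$ is bounded, also $\int|C|^2d\mu\to\int|p|^2dP$. The reproducing property gives

$$\sum_ja_jy_jp(z_j)=\int|p|^2dP=\sum_{i,j}a_ia_jy_iy_jR(z_i,z_j).$$

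Thus (3.3) implies $\sum_{i,j}a_ia_j(1-y_iy_j)R(z_i,z_j)\ge0$, which is equivalent to (2.2). $\square$

We call a regular plot *extremal* if $\mu_{\rm s}=0$ and $\Phi(1)=1$. In the next theorem, $\mu^*\le\mu$ means that no finite linear combination of ordinates has a larger asymptotic variance for $T_n^*$ than for $T_n$.

THEOREM 3.2 (Uniqueness). *Let $T_n$ be extremal at $\gamma$. Then $Z$ is Gaussian and $r_j=\Phi(z_j)$ for all $j$. Suppose that $T_n^*$ is regular at $\gamma$ with spectrum $\mu^*\le\mu$. Then $\mu^*=\mu$, the two plots have the same $b_j$, and under $\mathbb P_{n,0}$, for every $s$,*

$$\sqrt k\,\bigl\{T_n^*(e^s)-T_n(e^s)-\beta_n^*(s)+\beta_n(s)\bigr\}\to0\quad\text{in probability}.$$

PROOF. Since $y_0=1$, the first diagonal entry in (2.2) is zero. The whole first row must then vanish, so $y_j=1$ for all $j$.

With $C_l$ from Lemma 3.3,

$$\mathbb E\bigl(Z_{C_l}(s)-\xi(s)\bigr)^2=\int|C_l|^2d\mu-2C_l(1)+1\to0 .$$

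Under the spectral isometry $Z(s)\leftrightarrow e^{i\omega s}$, the variable $\xi(s)$ therefore corresponds to $e^{i\omega s}/\Phi$. Consequently,

$$\mathbb E\Bigl|Z(s)-\sum_ja_j\xi(s+s_j)\Bigr|^2=\int\Bigl|\Phi-\sum_ja_je^{i\omega s_j}\Bigr|^2dP .$$

Finite trigonometric sums are dense in $L^2(P)$. Hence $Z$ is a linear transform of the Gaussian process $\xi$, and the transform depends only on $\mu$.

For the second plot, $\mu^*_{\rm s}=0$, $f^*\le f$ and $\int\log f^*dP\ge0=\int\log f\,dP$. Thus $\mu^*=\mu$, and the biases agree. Every subsequence has a further subsequence along which $Z_n$, $Z_n^*$ and $\Delta_n$ converge jointly on countable dense sets, chosen to include the given $s$. In the limit, $Z^*(s)$ and $Z(s)$ are the same transform of $\xi$, which proves the last assertion. $\square$

**4. Attaining the bound.** We need an expansion for weighted sums of spacings that is uniform in the weights. Its proof follows the method of Lemma 4.1 in GLW.

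Fix $a\in\mathbb R$ and $\lambda>1/2$. For left-continuous $G$ on $(0,\infty)$, vanishing on $(1,\infty)$, let

$$\|G\|=\sup_uu^{-a-\lambda}|G(u)|+\int u^{-a-\lambda}|dG(u)|.$$

Let $\psi_n$ be smooth functions, eventually defined on each interval $(0,c]$. Assume that $v_n=-\psi_n'$ is positive and that, for all $c,\delta>0$,

$$v_n(u)\to u^{-1-a}\ \text{ locally uniformly},\qquad \sup_{u\le c}u^{1+a+\delta}v_n(u)=O(1). \tag{4.1}$$

With $U_{(i)}$ the uniform order statistics, define

$$S_n[G](t)=\sum_{i\ge1}G\Bigl(\frac i{kt}\Bigr)\Bigl\{\psi_n\Bigl(\frac{nU_{(i)}}k\Bigr)-\psi_n\Bigl(\frac{nU_{(i+1)}}k\Bigr)\Bigr\},\qquad \bar S_n[G](t)=\int G(u/t)v_n(u)\,du .$$

LEMMA 4.1. *On a suitable probability space there are Brownian motions $W_n$ such that, uniformly in $G$ and locally uniformly in $t$,*

$$\sqrt k\,(S_n-\bar S_n)[G](t)=t^{-a}Y_n[G](t)+\|G\|\,o_p(1),$$

*where $Y_n[G](t)=t^{-1}\int u^{-1-a}W_n(tu)\,dG(u)=\|G\|\,O_p(1)$.*

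PROOF. Replacing $G$ by $G(\cdot/t)$, we may take $t=1$ and let $G$ vanish beyond a fixed $c$. Put $V_n(u)=nU_{(\lfloor ku\rfloor+1)}/k$ and $e_n(u)=\psi_n(V_n(u))-\psi_n(u)$. Integration by parts gives

$$(S_n-\bar S_n)[G]=\int_{[1/k,c]}e_n\,dG+G(1/k)\,e_n(1/k-)-\int_0^{1/k}Gv_n\,du .$$

Choose $0<\delta<1/2$ with $1/2+3\delta<\lambda$. By (4.1), and since $nU_{(1)}$ and its reciprocal are $O_p(1)$, the last two terms are $\|G\|O_p(k^{\delta-\lambda})$.

On $[1/k,c]$, both $V_n(u)/u$ and its reciprocal are uniformly $O_p(1)$ [Wellner (1978)]. After rescaling, Theorem 2.1 of Csörgő, Csörgő, Horváth and Mason (1986) gives

$$\sup_{1/k\le u\le c}u^{\delta-1/2}\bigl|\sqrt k(u-V_n(u))-W_n(u)\bigr|=o_p(1).$$

Also, $\sup_{u\le c}u^{\delta-1/2}|W_n(u)|=O_p(1)$. The mean value theorem now yields

$$\sup_{1/k\le u\le c}u^{a+\lambda}\bigl|\sqrt k\,e_n(u)-u^{-1-a}W_n(u)\bigr|=o_p(1).$$

Indeed, the supremum over $u\le\varepsilon$ is $\varepsilon^\delta O_p(1)$ by the bound in (4.1), and on $[\varepsilon,c]$ we can use the convergence in (4.1).

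Finally, the bound on $W_n$ shows that $Y_n[G]=\|G\|O_p(1)$, and that the interval $(0,1/k)$ contributes $\|G\|o_p(1)$ to it. $\square$

The process $e^{s/2}Y_n[G](e^s)$ is a linear filter of $e^{-s/2}W_n(e^s)$, which has spectrum $P$. With $z=1/2+i\omega$, its transfer function is

$$\int u^{z-1-a}dG(u)=-(z-1-a)\int_0^1u^{z-2-a}G(u)\,du. \tag{4.2}$$

LEMMA 4.2. *Let $G\ge0$ be nonzero and locally absolutely continuous on $(0,\infty)$, with $\|G\|+\|DG\|<\infty$. Put*

$$N(z)=\int_0^1u^{z-2-a}G(u)\,du\Big/\int_0^1u^{-1-a}G(u)\,du .$$

*Then*

$$\sqrt k\Bigl(\frac{S_n[DG]}{S_n[G]}-\frac{\bar S_n[DG]}{\bar S_n[G]}\Bigr)=\frac{Y_n[DG-aG]}{\int_0^1u^{-1-a}G(u)\,du}+o_p(1),$$

*locally uniformly in $t$, and uniformly over sets of such $G$ that are compact for the norm $\|G\|+\|DG\|$. The leading term has transfer function $(z-1)(z-1-a)N(z)$.*

PROOF. By (4.1), $\bar S_n[G](t)\to t^{-a}\int u^{-1-a}G\,du$ and $\bar S_n[DG]/\bar S_n[G]\to a$. Apply Lemma 4.1 and the delta method. The transfer function follows from (4.2) and the identity

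$$\int u^{z-2-a}(DG-aG)\,du=-(z-1)\int u^{z-2-a}G\,du.\qquad\square$$

In both of our applications, $D\log(uv_n(u))=O(u^{-\delta})$ for every $\delta>0$ and large $n$. Another integration by parts then gives

$$\bar S_n[DG](t)=-\int G(u/t)\,v_n(u)\,D\log\bigl(uv_n(u)\bigr)\,du. \tag{4.3}$$

We now apply the ratio construction of GLW to the spacings of the data themselves. The weights are chosen by a pilot estimator, as in Drees (1995) and Segers (2005). Let

$$\Gamma_n[G](t)=\frac{\sum_iDG(i/kt)\,(X_{(n-i+1)}-X_{(n-i)})}{\sum_iG(i/kt)\,(X_{(n-i+1)}-X_{(n-i)})},$$

with value zero if the denominator vanishes. Take $\tilde\gamma_n(t)=\Gamma_n[G^\circ](t)$, where $G^\circ\ge0$ is smooth and nonzero, with compact support in $(0,1)$. For $\varepsilon>0$, define

$$G_x(u)=u^{1+x}\int_u^1v^{\sigma(x)+\varepsilon-2}dv\quad(0<u\le1),\qquad M_n^\varepsilon(t)=\Gamma_n[G_x](t)\Big|_{x=\tilde\gamma_n(t)} .$$

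LEMMA 4.3. *The plot $M_n^\varepsilon$ is regular at every $\gamma$, with $\beta_n=0$ and a Gaussian limit. With $\varsigma=\sigma+\varepsilon$, its spectrum $f_\varepsilon P$ and relative biases are given by*

$$f_\varepsilon=\frac{\varsigma^2|z-1+\sigma|^2}{\sigma^2|z-1+\varsigma|^2},\qquad r_j^\varepsilon=\frac{\varsigma(\sigma+\tau_j)}{\sigma(\varsigma+\tau_j)}.$$

*In each fixed dimension, the convergence in* (R2) *is uniform in the bounded Lipschitz metric when $\gamma$, $\theta$ and the arguments $s$ are bounded.*

PROOF. Take $\psi_n=x_\eta$, $a=\gamma$ and $1/2<\lambda<1\wedge\varsigma$. Then (4.1) holds, and the pilot is consistent by Lemma 4.2. The maps $x\mapsto G_x$ and $x\mapsto DG_x$ are norm continuous near $\gamma$. We may therefore insert the pilot in Lemma 4.2 and replace it by $\gamma$ in the leading term. For $G_\gamma$ we find $N(z)=\varsigma/(z(z-1+\varsigma))$.

By (2.1) and (4.3),

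$$\sqrt k\Bigl(\frac{\bar S_n[DG_x]}{\bar S_n[G_x]}(t)-\gamma\Bigr)\to\sum_j\theta_jt^{\tau_j}N(z_j)$$

as $n\to\infty$ and $x\to\gamma$. Hence $b_j=N(z_j)$. The formula for the spectrum follows from the boundary identities

$$|z-1|=|z|,\qquad|z-1-\gamma|=|z-1+\sigma|. \tag{4.4}$$

The same argument applies when $\gamma$, $\theta$ and the arguments $s$ are replaced by convergent sequences. Since the limit law is continuous in these quantities, the convergence is uniform. $\square$

THEOREM 4.1 (Sufficiency). *Let $f\ge0$ be even, with $f,\log f\in L^1(P)$, and let the real numbers $r_0=1,r_1,\dots,r_m$ satisfy* (2.2). *There is a single location and scale invariant plot that is regular at every $\gamma\in\mathbb R$, with $\beta_n=0$, a Gaussian limit, spectrum $fP$ and relative biases $r_j$.*

PROOF. Take the Blaschke product $\Theta$ from (H2) and put $\Psi=\Theta\Phi\in H^2$. Then $|\Psi|^2=f$ on the boundary, $\Psi(z_j)=r_j$, and $\Psi$ is real on the real axis. By (H3) and the density of step functions, $\Psi$ is the limit in $H^2$ of finite real sums

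$$\Psi_l(z)=\sum_ia_{li}u_{li}^{z-1},\qquad 0<u_{li}\le1.$$

Since $\Psi(1)=1$, we may assume that $\Psi_l(1)=1$. The plot

$$T_n^{(l)}(t)=\sum_ia_{li}M_n^{1/l}(u_{li}t)$$

is regular at every $\gamma$. It has a Gaussian limit, spectrum $|\Psi_l|^2f_{1/l}P$ and relative biases $\Psi_l(z_j)r_j^{1/l}$. As $l\to\infty$, $f_{1/l}\to1$ boundedly and almost everywhere, also when $\gamma=-1/2$. Hence the spectra converge to $fP$ in total variation, and the relative biases converge to $r_j$.

By Lemma 4.3, we can choose $n_1<n_2<\cdots$ with the following property. For $n\ge n_l$, all marginals in (R2) for $T_n^{(l)}$ of dimension at most $l$ are within $1/l$ of their limits, provided that $\gamma$, $\theta$ and the arguments $s$ are bounded by $l$. The plot defined by $T_n=T_n^{(l)}$ for $n_l\le n<n_{l+1}$ has the required properties. $\square$

REMARK 4.1. This plot depends on the sequence $k$ and on the prescribed $\tau_j$. It establishes sharpness, and we make no claim about its behavior in small samples.

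**5. Exploring the criterion.** Let $\nu=\mu/\mu(\mathbb R)$. Prescribing $\nu$ is the same as prescribing the asymptotic correlation function of the plot.

COROLLARY 5.1. *Every regular plot with $b_1=\dots=b_m=0$ satisfies* (1.3). *If $\nu$ is a symmetric, absolutely continuous probability measure with $\mathrm{KL}(P\|\nu)<\infty$, then some such plot has spectral distribution $\nu$ and gives equality at every $\gamma$.*

PROOF. An analytic function bounded by one that vanishes at $z_1,\dots,z_m$ is the product of $\prod_{j\ge1}(z_j-z)/(z+\tau_j)$ and another function bounded by one. By (H2), condition (2.2) is therefore equivalent to

$$1/\Phi(1)\le\prod_{j\ge1}\tau_j/(1+\tau_j).$$

Now use $\Phi(1)^2=\mu(\mathbb R)e^{-\mathrm{KL}(P\|\nu)}$ and Theorems 3.1 and 4.1. $\square$

COROLLARY 5.2. *Let $\varphi\ge0$ be even, with $\log\varphi\in L^1(P)$. Every regular plot satisfies*

$$\int\varphi\,d\mu\ge\exp\int\log\varphi\,dP .$$

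*Equality is attained by a regular plot if $1/\varphi\in L^1(P)$.*

PROOF. Apply Jensen's inequality to $\int\varphi f\,dP$ and use Lemma 3.3. For equality, apply Theorem 4.1 with $f=\varphi^{-1}\exp\int\log\varphi\,dP$ and $r_j=\Phi(z_j)$. $\square$

REMARK 5.1. This determines how insensitive to the bandwidth a regular estimator can be. For $c>1$, take $\varphi=|c^{z-1}-1|^2=|1-c^{-z}|^2$. Since $1-c^{-z}$ is outer, the least asymptotic variance of $\sqrt k\,(T_n(c)-T_n(1))$ is $\sigma^2(1-1/c)^2$. For a plot with spectrum $P$ this variance is $\sigma^2(1-1/c)$.

**6. Comparison with kernel-type estimators.** Let $K\ge0$ vanish outside $[0,1)$ and integrate to one. Assume, as in GLW, that $K$, $K'$ and $K''$ are bounded and that $K(1)=K'(1)=0$. Put $G(u)=u^\alpha K(u)$ and $L_i=\log X_{(n-i+1)}-\log X_{(n-i)}$. Their estimator at bandwidth $kt/n$ can be written as

$$T_n^K(t)=\sum_i\frac i{kt}K\Bigl(\frac i{kt}\Bigr)L_i+\frac{\sum_iDG(i/kt)L_i}{\sum_iG(i/kt)L_i}. \tag{6.1}$$

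We assume that

$$\gamma\le0\ \text{ and }\ \alpha>1/2,\qquad\text{or}\qquad\gamma>0\ \text{ and }\ \alpha=1. \tag{6.2}$$

In particular, the choice $\alpha=1$ covers every $\gamma$. We make no claim for $\gamma>0$ and $\alpha\ne1$.

LEMMA 6.1. *Under* (6.2), *the plot $T_n^K$ is regular at $\gamma$, with*

$$\mu=\bigl|z(z-1+\sigma)N(z)/\sigma\bigr|^2P,\qquad b_j=N(z_j),$$

*where $N$ is as in Lemma* 4.2 *with $a=\gamma\wedge0$.*

PROOF. Put $\kappa_n=A_n/B_n$, so that $\kappa_n\to\gamma\vee0$. Take $\psi_n=\kappa_n^{-1}\log(1+\kappa_nx_\eta)$. Then $v_n=w_\eta/(1+\kappa_nx_\eta)\to u^{-1-a}$.

For each $\delta>0$, both $uv_n(u)$ and its gradient in $\eta$ are $O(u^{-\delta})$, uniformly for bounded $u$, small $\eta$ and large $n$. For $\gamma>0$ this holds because $1+\kappa_nx_\eta$ is of exact order $u^{-\gamma-\eta_0}$, and differentiation adds at most a logarithmic factor. For $\gamma\le0$ it holds because $1+\kappa_nx_\eta\ge1/2$, while $uw_\eta$, $u\nabla_\eta w_\eta$ and $\nabla_\eta x_\eta$ are $O(u^{-\delta/2})$. Thus Lemmas 4.1 and 4.2 apply, with $1/2<\lambda<\alpha\wedge1$.

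First consider the random part of (6.1). If $\gamma\le0$, that of the first sum is negligible, since $\kappa_n\to0$. If $\gamma>0$ and $\alpha=1$, its transfer function is $-\gamma(z-1)N(z)$ by (4.2), and that of the ratio is $(z-1)^2N(z)$. In both cases the total is $(z-1)(z-1-\gamma)N(z)$, and (4.4) gives the spectrum.

For the nonrandom part, put $\phi_\eta(u)=\kappa_nuv_n(u)$. Then $-D\log(uv_n)=g_\eta-\phi_\eta$. By (4.3), the nonrandom part equals

$$\frac{\int u^{\alpha-1}K(u)\phi_\eta(tu)g_\eta(tu)\,du}{\int u^{\alpha-1}K(u)\phi_\eta(tu)\,du}+E_\eta(t),$$

where

$$E_\eta(t)=\int K(u)\phi_\eta(tu)\,du-\frac{\int u^{\alpha-1}K(u)\phi_\eta(tu)^2du}{\int u^{\alpha-1}K(u)\phi_\eta(tu)\,du}.$$

By (2.1), the first term is $\gamma+k^{-1/2}\{\sum_j\theta_jt^{\tau_j}N(z_j)+o(1)\}$. Taking $\beta_n(s)=E_0(e^s)$, it remains to show that $E_\eta-E_0=o(k^{-1/2})$.

If $\gamma\le0$, the bounds above show that $E_\eta/\kappa_n$ has a bounded gradient in $\eta$. Hence $E_\eta-E_0=O(\kappa_nk^{-1/2})$.

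If $\gamma>0$ and $\alpha=1$, then $-E_\eta(t)$ is the variance of $\phi_\eta(tu)$ under the density $K$, divided by its mean. In $L^2(K)$ we have $\phi_0(t\,\cdot)\to\gamma$ and $\phi_\eta(t\,\cdot)-\phi_0(t\,\cdot)=O(k^{-1/2})$. So the variance tends to zero and changes by $o(k^{-1/2})$, while the mean tends to $\gamma$ and changes by $O(k^{-1/2})$. This proves the claim. $\square$

THEOREM 6.1 (Extremality). *Assume* (6.2), *and let $K(u)$ be proportional to $(1-u^2)^p$ on $[0,1]$, for an integer $p\ge2$.*

(i) *The plot $T_n^K$ is extremal at $\gamma$. It gives equality in* (1.3) *with $m=0$, and Theorem* 3.2 *applies to it.*

(ii) *Let $m=1$ and $d=\tau_1/(1+\tau_1)$. Consider regular plots that have the same asymptotic correlation function as $T_n^K$ and $q$ times its asymptotic standard deviation. Such plots exist if and only if $q\ge1$. The ratio of their bias coefficient $b_1$ to that of $T_n^K$ takes exactly the values in*

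$$\Bigl[\,q\,\frac{1-qd}{q-d},\ \ q\,\frac{1+qd}{q+d}\,\Bigr].$$

PROOF. With $\beta=\alpha-(\gamma\wedge0)>1/2$, the beta integral gives

$$N(z)=\prod_{i=0}^p\frac{\beta+2i}{z-1+\beta+2i}.$$

The rational function $z(z-1+\sigma)N(z)/\sigma$ is bounded and has no zeros in $\operatorname{Re}z>1/2$, so it is outer. Its value at $z=1$ is one. By Lemma 6.1 it equals $\Phi$, which proves (i).

A competitor in (ii) has outer function $q\Phi$. Hence $y_0=1/q$, and the ratio of the biases is $qy_1$. For $m=1$, condition (2.2) says that $|y_0|\le1$, $|y_1|\le1$ and $|y_1-y_0|\le d(1-y_0y_1)$. Solving for $y_1$ and applying Theorems 3.1 and 4.1 gives the interval. $\square$

REMARK 6.1. Extremality concerns the whole covariance function. Particular summaries of it can still be improved by choosing another correlation function. For example, take $\gamma=-1$ and the biweight kernel with $\alpha=0.6$, as in the simulations of GLW for the uniform distribution. Lemma 6.1 gives $V\approx2.76$ and a standardized mean squared slope $\int|z-1|^2d\mu\approx61.8$. Theorem 4.1 with $f=|z|^{-2}$ gives a plot for which these numbers are $2$ and $1$. Its spectrum is larger at low frequencies, in agreement with Theorem 3.2.
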